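# Time-optimal trajectories in Banach spaces without controllability: theorems of Lau–Konjagin and Hopf–Rinow type

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when every closed target can be reached in least time from a dense subset of the points that can reach it. No controllability is assumed, and the minimal time function need not be lower semicontinuous. For a constant bounded closed convex velocity set $U$ in any Banach space, we give a necessary and sufficient condition on $U$. For forward complete $C^{1,1}_{\rm loc}$ systems $\dot x\in G(x)U$ on an open subset of a separable or Asplund space, it suffices that $U$ be convex, weakly compact, and satisfy a quadratic Kadec–Klee inequality. This yields a Hopf–Rinow theorem for complete strong sub-Riemannian structures of this form. The exponent two is sharp: on $L^p[0,1]$, dense existence holds for all closed targets and all $C^{1,1}_{\rm loc}$ speeds with values in $[1/2,1]$ exactly when $1<p\le2$.

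**Keywords** Minimal time function · Subdifferential · Nearest point · Kadec–Klee property · Hopf–Rinow theorem

## 1 Introduction

Let $X$ be a real Banach space, $S\subset X$ a closed set, and $U\subset X$ a nonempty bounded closed convex set with support function $\sigma_U$. The minimal time function is

$$T(x):=\inf\{t\ge0: S\cap(x+tU)\ne\emptyset\}.\tag{1.1}$$

If $U$ is the unit ball, then $T$ is the distance to $S$, and the infimum is attained when $x$ has a nearest point in $S$. The theorem of Lau [15] and Konjagin [14] says that such points $x$ are dense, for every nonempty closed $S$, if and only if $X$ is reflexive and has the Kadec–Klee property. Borwein and Fitzpatrick [3] derived it from the fact that Fréchet subgradients of the distance function off $S$ have norm one. Existence and well-posedness for other sets $U$ were studied in [6,11,16,17], always with $0\in\operatorname{int}U$. That assumption makes $T$ Lipschitz.

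The subdifferential theory no longer needs it. Building on Jiang and He [13], Sun and He [21] proved without interiority or calmness that

$$\partial^FT(x)=N^F_{\{T\le r\}}(x)\cap\{\xi\in X^*:\sigma_U(-\xi)=1\},\qquad x\notin S,\quad r=T(x)<\infty.\tag{1.2}$$

Here $\partial^F$ and $N^F$ are the Fréchet subdifferential and normal cone; see also [18,19]. Formula (1.2) does not say whether subgradients exist, or whether the infimum in (1.1) is ever attained. We address these questions for (1.1) and for the system

$$\dot x(t)=G(x(t))u(t),\qquad u(t)\in U,\tag{1.3}$$

where $U$ lies in a Banach space $E$ and $G(x)\in\mathcal L(E,X)$.

For (1.3) the closest result is Ekeland's Hopf–Rinow theorem [8]. On a complete connected Riemannian Hilbert manifold, a given point is joined by a shortest path to each point of a dense $G_\delta$ set. In finite-dimensional sub-Riemannian geometry, Rifford and Trélat [20] and Agrachev [1] showed that endpoints of normal minimizers are dense. There, minimizers exist by compactness. In infinite dimensions both compactness and the Pontryagin maximum principle fail; see Arguillère [2].

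We prove three results which, to our knowledge, are new.

* Theorem 3.1 characterizes, in every Banach space, the bounded closed convex sets $U$ for which (1.1) is attained densely in $\operatorname{dom}T$ for every closed target.
* Theorem 4.1 gives dense existence and a normal maximum principle for forward complete $C^{1,1}_{\rm loc}$ systems (1.3) on open subsets of separable or Asplund spaces. It assumes that $U$ is weakly compact and satisfies a quadratic Kadec–Klee inequality. This covers Hilbert balls with no condition on the range of $G(x)$, hence sub-Riemannian structures.
* Theorem 5.1 shows that the exponent two cannot be increased. For $2<p<\infty$, Lau's theorem holds in $L^p[0,1]$ but is destroyed by a smooth conformal change of the metric.

We do not claim that the quadratic condition is necessary for each individual $U$.

The generic statements of [8,15] become false without controllability: the points with an optimal trajectory can be meagre in an open set on which $T$ is bounded (Example 3.1). We therefore work on the graph of the lower semicontinuous envelope of $T$, with test functions that are smooth only along certain weakly compact sets. The use of subgradients to control minimizing sequences comes from [3,8,15], and the necessity proof in Theorem 3.1 adapts Konjagin's construction.

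Section 2 collects definitions and lemmas. Sections 3 and 4 treat constant and state-dependent dynamics. Section 5 proves that the exponent is sharp.

## 2 Preliminaries

Throughout, $X$ and $E$ are real Banach spaces, $\Omega\subset X$ is open, and $S$ is a nonempty relatively closed subset of $\Omega$. The set $U\subset E$ is nonempty, bounded, closed and convex, and $M>0$ bounds its elements in norm. We write $\sigma_U(q)=\sup_{u\in U}\langle q,u\rangle$, and $\mathbb B(x;\delta)$ is an open ball.

A *control* is a strongly measurable function with values in $U$. Its mean over any interval lies in $U$. We always assume:

**(H)** The map $G:\Omega\to\mathcal L(E,X)$ is $C^{1,1}_{\rm loc}$, that is, it has a locally Lipschitz Fréchet derivative. The system (1.3) is forward complete: every control and initial point give a solution in $\Omega$ for all $t\ge0$.

Let $T(x)$ be the infimum of the durations of trajectories from $x$ to $S$. *Constant dynamics* means $\Omega=E=X$ and $G\equiv I$. In that case $T$ is given by (1.1). Put

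$$\overline T(x):=\sup_{\delta>0}\ \inf_{\mathbb B(x;\delta)\cap\Omega}T,\qquad D:=\{x\in\Omega\setminus S:\overline T(x)<\infty\}.$$

Since velocities are locally bounded, $\overline T>0$ on $D$. We give $D$ the *graph metric* $\|x-y\|+|\overline T(x)-\overline T(y)|$. If $T$ is continuous, it induces the norm topology.

A *minimizing sequence* at $x\in D$ consists of trajectories $x_k$ on $[0,t_k]$ with

$$x_k(0)\to x,\qquad x_k(t_k)\in S,\qquad t_k\to\overline T(x).$$

We compare trajectories in $C([0,1];X)$ after rescaling time linearly. The point $x$ is *well posed* if every minimizing sequence at $x$ has a subsequence converging to a trajectory from $x$ to $S$ of duration $\overline T(x)$. Then $T(x)=\overline T(x)$ and the limit is time-optimal. Let $W$ be the set of well-posed points. If $W$ is dense in $D$, then the points with an optimal trajectory are norm dense in $\operatorname{dom}T$, because $\operatorname{dom}T\subset S\cup D$.

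We use the following known facts.

**(F1)** [12] A bounded closed convex set on which every continuous linear functional attains its supremum is weakly compact.

**(F2)** [7] If $U$ is weakly compact, every sequence of controls on $[0,b]$ has a subsequence converging weakly in $L^1(0,b;E)$ to a control.

**(F3)** [5,22] Every weakly compact subset of $X$ lies in the image of a bounded set under some $j\in\mathcal L(Y,X)$, where $Y$ is reflexive and has a Fréchet differentiable norm.

**(F4)** [4] Let $f:X\to(-\infty,\infty]$ be lower semicontinuous and bounded below, $\nu$ an equivalent norm, $\lambda>0$, and $f(z)<\inf f+\varepsilon$. There are points $z_n\to\bar x$ and weights $\mu_n\ge0$ with sum one such that $\nu(\bar x-z)<\lambda$, $f(\bar x)<\inf f+\varepsilon$, and $\bar x$ minimizes $f+\varepsilon\lambda^{-2}\sum\mu_n\nu(\cdot-z_n)^2$.

**(F5)** [9] If $X$ is Asplund and $f$ is lower semicontinuous, the pairs $(x,f(x))$ with $\partial^Ff(x)\neq\emptyset$ are dense in the graph of $f$.

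**Lemma 2.1** *Let $Z$ be a Banach space and $\mathcal G$ a locally Lipschitz map from an open subset of $Z$ to $\mathcal L(E,Z)$. Let $z$ solve $\dot z=\mathcal G(z)u$ on $[0,b]$ for a control $u$. There are $\eta,K>0$ with the following property. If $\tilde z$ is a solution on $[0,\tau]\subset[0,b]$ with control $\tilde u$, and*

$$\Delta:=\|\tilde z(0)-z(0)\|+\max_{s\le\tau}\Big\|\int_0^s(\tilde u-u)\Big\|\le\eta,$$

*then $\|\tilde z-z\|\le K\Delta$ on $[0,\tau]$.*

*Proof* The map $\mathcal G$ is bounded and Lipschitz on a $\delta$-neighbourhood of the compact set $z([0,b])$. We have

$$\tilde z(t)-z(t)=\tilde z(0)-z(0)+\int_0^t(\mathcal G(\tilde z)-\mathcal G(z))\tilde u+\int_0^t\mathcal G(z)(\tilde u-u).$$

As $\mathcal G(z(\cdot))$ is Lipschitz, Stieltjes integration by parts bounds the last integral by a constant times $\Delta$. Gronwall's inequality gives the estimate for as long as $\|\tilde z-z\|<\delta$. It remains to choose $\eta<\delta/K$. □

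**Lemma 2.2** *Let $U$ be weakly compact. A point $x\in D$ is well posed if and only if every minimizing sequence at $x$ is relatively compact in $C([0,1];X)$. Moreover, $W$ is a $G_\delta$ subset of $D$.*

*Proof* Suppose that a rescaled minimizing sequence $y_k$ converges uniformly to $y$. Then $\dot y_k=t_kG(y_k)u_k$, and by (F2) we may assume $u_k\rightharpoonup u$. On each interval $[0,s]$ on which $y$ stays in $\Omega$, we have $G(y_k)\to G(y)$ uniformly, so $\dot y=\overline T(x)G(y)u$. By forward completeness $y$ never leaves $\Omega$, and so $y(1)\in S$. This gives the first assertion.

Let $\mathcal M(x,\delta)$ be the set of rescaled trajectories from $\mathbb B(x;\delta)$ to $S$ of duration less than $\overline T(x)+\delta$. Let $W_n$ consist of those $x\in D$ for which some $\mathcal M(x,\delta)$ is covered by finitely many balls of radius $1/n$. If $x'$ is within graph distance $\delta/2$ of $x$, then $\mathcal M(x',\delta/2)\subset\mathcal M(x,\delta)$. Hence $W_n$ is open.

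At a point of $\bigcap W_n$, every minimizing sequence is totally bounded. If $x\notin W_n$, we can choose $y_k\in\mathcal M(x,1/k)$ with mutual distances at least $1/n$, and this is a minimizing sequence. Thus $W=\bigcap W_n$. □

Define $A(x,u)\in\mathcal L(X)$ by $A(x,u)h=(G'(x)h)u$. Let $\mathcal A$ be the closed unital subalgebra of $\mathcal L(X)$ generated by these operators for $x\in\Omega$ and $u\in U$. Set

$$\mathcal P:=\{RG(x):R\in\mathcal A,\ x\in\Omega\}\subset\mathcal L(E,X).$$

For constant dynamics, $\mathcal P=\mathbb RI$.

A continuous convex function $\varphi$ defined near $\bar x$ is *smooth along* a bounded set $V$ at $\bar x$ if

$$\sup_{v\in V}\,[\varphi(\bar x+hv)+\varphi(\bar x-hv)-2\varphi(\bar x)]=o(h).$$

For any convex subgradient $\zeta_0\in\partial\varphi(\bar x)$, this implies

$$\varphi(\bar x+hv)=\varphi(\bar x)+h\langle\zeta_0,v\rangle+o(h)\tag{2.1}$$

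uniformly for $v\in V\cup(-V)$. By convexity, (2.1) is also uniform for $v\in V-V$.

We say that $\bar x\in D$ is *supported* by $\varphi$ if $\overline T+\varphi$ has a local minimum at $\bar x$ and $\varphi$ is smooth at $\bar x$ along $PU$ for every $P\in\mathcal P$. The next lemma uses norms that are smooth along a weakly compact set, a standard tool in the theory of weakly compactly generated spaces [10].

**Lemma 2.3** (i) *If $\bar x\notin S$ and $\xi$ belongs to $\partial^FT(\bar x)$ or to $\partial^F\overline T(\bar x)$, then $\bar x$ is supported by some $\varphi$ with $\partial\varphi(\bar x)=\{-\xi\}$.*

(ii) *Let $U$ be weakly compact. Supported points are dense in $D$ if the dynamics are constant, or $X$ is separable, or $X$ is Asplund.*

*Proof* (i) Let $f$ be $T$ or $\overline T$, as appropriate. There is a nondecreasing function $\epsilon\geq0$ with $\epsilon(0+)=0$ such that, near $\bar x$,

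$$f(y)\ge f(\bar x)+\langle\xi,y-\bar x\rangle-\|y-\bar x\|\,\epsilon(\|y-\bar x\|).$$

Put $\varphi(y)=\int_0^{2\|y-\bar x\|}\epsilon(s)\,ds-\langle\xi,y-\bar x\rangle$. This function is convex and continuous near $\bar x$, with Fréchet derivative $-\xi$ at $\bar x$. The sum $f+\varphi$ has a local minimum at $\bar x$. By continuity of $\varphi$, so does $\overline T+\varphi$.

(ii) The Asplund case follows from (i) and (F5), applied to $\overline T$ plus the indicator function of a small closed ball.

In the other two cases $\mathcal P$ is norm separable. This is clear for constant dynamics. If $X$ is separable, countably many continuous functionals separate the points of $\mathcal L(X)$. The weakly compact set $A(x,U)$ is then weakly metrizable, hence norm separable. Since $\Omega$ is separable and $G,G'$ are continuous, $\mathcal A$ and $\mathcal P$ are separable.

Let $(P_n)$ be dense in $\mathcal P$. The set

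$$V=\{0\}\cup\bigcup_n\frac{P_nU}{n(1+\|P_n\|)}$$

is weakly compact. Take $j:Y\to X$ from (F3) and define

$$\nu(x)^2=\min_{y\in Y}\big(\|x-jy\|^2+\|y\|^2\big).$$

The minimum is attained by reflexivity, and $\nu$ is an equivalent norm. If $y$ is the minimizer for $x$ and $v=jy'$, then

$$\nu(x+hv)^2+\nu(x-hv)^2-2\nu(x)^2\le\|y+hy'\|^2+\|y-hy'\|^2-2\|y\|^2.$$

The right side is $o(h)$ uniformly for bounded $y'$. So $\nu^2$ is smooth at every point along every $P_nU$. Being Lipschitz on bounded sets, it is then smooth along $PU$ for every $P\in\mathcal P$.

Fix $z\in D$ and $\varepsilon>0$. Choose a closed ball in $\Omega\setminus S$, centred at $z$ and of radius less than $\varepsilon$, on which $\overline T>\overline T(z)-\varepsilon/2$. Apply (F4) to $\overline T$ plus the indicator function of this ball, with $\lambda$ so small that $\bar x$ is an interior point. The graph distance from $\bar x$ to $z$ is less than $2\varepsilon$. By dominated convergence, $\varphi=\varepsilon\lambda^{-2}\sum\mu_n\nu(\cdot-z_n)^2$ is smooth at $\bar x$ along every $PU$. Hence it supports $\bar x$. □

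## 3 Optimal trajectories for constant dynamics

In this section we characterize the velocity sets for which the infimum in (1.1) is densely attained.

**Theorem 3.1** *Let $U$ be a nonempty bounded closed convex subset of a Banach space $X$, and let the dynamics be constant. The following are equivalent.*

(a) *If $q\in X^*$, $u_k\in U$ and $\langle q,u_k\rangle\to\sigma_U(q)>0$, then $(u_k)$ has a norm convergent subsequence.*

(b) *For every closed target, $W$ is a dense $G_\delta$ subset of $D$ in the graph metric.*

(c) *For every closed target, the infimum in (1.1) is attained on a norm dense subset of $\operatorname{dom}T$.*

(d) *For every closed target, the infimum in (1.1) is attained wherever $\partial^FT(x)\ne\emptyset$.*

*These conditions imply that $U$ is weakly compact.*

*Proof* Assume (a). The set $C=\{tu:0\le t\le1,\ u\in U\}$ is bounded, closed and convex. A functional $q$ attains its supremum on $C$ at the origin if $\sigma_U(q)\le0$, and attains it by (a) otherwise. By (F1), $C$ is weakly compact, and so is $U$. In view of Lemmas 2.2 and 2.3, both (b) and (d) follow once we show that supported points are well posed.

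Let $\varphi$ support $\bar x$, let $q\in\partial\varphi(\bar x)$, and put $r=\overline T(\bar x)$. For $u\in U$ and $h>0$, the inequality $T(y-hu)\le T(y)+h$ passes to $\overline T$. Thus for small $h$,

$$r+\varphi(\bar x)\le r+h+\varphi(\bar x-hu),$$

and (2.1) gives $\sigma_U(q)\le1$.

Take a minimizing sequence $x_k$ at $\bar x$, and let $w_k\in U$ be the mean velocity of $x_k$. Then $x_k(0)+t_kw_k\in S$. For small fixed $h>0$ and large $k$, we get $T(x_k(0)+hw_k)\le t_k-h$, whence

$$r+\varphi(\bar x)\le t_k-h+\varphi(x_k(0)+hw_k).$$

Since $\varphi$ is Lipschitz near $\bar x$, (2.1) yields $h\le h\liminf_k\langle q,w_k\rangle+o(h)$. Therefore $\langle q,w_k\rangle\to1=\sigma_U(q)$.

Fix $s\in(0,1]$. Since $q\le1$ on $U$, the mean velocities over $[0,st_k]$ also form a maximizing sequence for $q$. By (a), the points $x_k(st_k)$ form a relatively compact set. The Arzelà–Ascoli theorem and Lemma 2.2 give $\bar x\in W$.

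Clearly (b) implies (c). We finish by showing that both (c) and (d) fail if (a) fails. In that case there are $q\in X^*$, $\gamma>0$ and $u_n\in U$ with

$$\langle q,u_n\rangle\to\sigma_U(q)=1,\qquad\|u_n-u_m\|\ge\gamma\quad(n\ne m).$$

Discard finitely many indices so that $\langle q,u_n\rangle\ge1/2$ and the points $s_n=(1+1/n)u_n/\langle q,u_n\rangle$ satisfy $\|s_n-u_n\|\le\gamma/8$. Define

$$S=\bigcup_n\big(s_n+\{z\in\ker q:\|z\|\le\gamma/4\}\big).$$

The pieces are at least $\gamma/4$ apart, so $S$ is closed. Since $q>1$ on $S$, every trajectory from a point $x$ to $S$ has duration greater than $1-\langle q,x\rangle$.

For $x$ near the origin, put $t_n=(1+1/n-\langle q,x\rangle)/\langle q,u_n\rangle>0$. Then

$$x+t_nu_n-s_n=x-\frac{\langle q,x\rangle}{\langle q,u_n\rangle}u_n$$

lies in $\ker q$ and has norm at most $(1+2M\|q\|)\|x\|\le\gamma/4$. So $x+t_nu_n\in S$. Consequently $T(x)=1-\langle q,x\rangle$ on a ball about the origin, and the infimum is attained nowhere in this ball. □

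**Remark 3.1** For the unit ball, (a) is equivalent to reflexivity together with the Kadec–Klee property, and we recover the Lau–Konjagin theorem.

The theorem also complements (1.2). Assume (a), and let $x\notin S$ with $r=T(x)<\infty$. By (1.2) and (d), a single normal $\xi\in N^F_{\{T\le r\}}(x)$ with $\sigma_U(-\xi)>0$ guarantees an optimal trajectory from $x$. Moreover, $T=\overline T$ wherever $\partial^F\overline T\ne\emptyset$, so subgradients of $\overline T$ are subgradients of $T$. If $X$ is Asplund, the set in (1.2) is therefore nonempty on a dense subset of $\operatorname{dom}T\setminus S$.

The graph metric in (b) cannot be replaced by the norm.

**Example 3.1** In $X=\ell_2\times\ell_2$, let

$$U=\{(a,w):4^na_n^2+\|w\|^2/n\le1\text{ for all }n\ge1\}.$$

To check (a), take a maximizing sequence $(a^k,w^k)$ for $(f,g)\ne0$. We may assume $a^k\to a$, $w^k\rightharpoonup w$ and $\|w^k\|\to\lambda\le 1$. Suppose $\lambda>\|w\|$. Then every constraint is strict at the maximizer $(a,w)$, and varying one $a_n$ at a time gives $f=0$. So $w$ maximizes $g\neq0$ on the unit ball, and $\|w\|=1$, a contradiction. Thus $w^k\to w$ in norm.

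Let $S=\bigcup_mS_m$, where

$$S_m=\big\{(a,w):2^na_n\in2(1+\tfrac1m)\mathbb Z\text{ for all }n\ge m,\ \ \|w-\tfrac12e_m\|\le\tfrac14\big\}.$$

These closed sets are uniformly separated, so $S$ is closed. If $\|w\|<1/2$, rounding the coordinates of $a$ shows that the time from $(a,w)$ to $S_m$ is at most $((1+1/m)^2+1/m)^{1/2}$. Hence $T\le1$ on $O=\ell_2\times\mathbb B(0;1/2)$.

For a residual set of $a\in\ell_2$, the sequence $(2^na_n)$ is dense in $\mathbb R$. For these $a$, the time to $S_m$ is at least $1+1/m$. So on a residual subset of $O$, we have $T=1$ and the infimum is not attained. Also $T\le3/4$ at points of $O$ with $a$ finitely supported, so $T$ is not lower semicontinuous.

## 4 Optimal trajectories for state-dependent dynamics

When $G$ varies, a loss of compactness in the state feeds back into the control. The following quantitative condition keeps this effect in check.

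**(Q)** The set $U$ is weakly compact. For each $q_0=G(x)^*\zeta$ with $x\in\Omega$, $\zeta\in X^*$ and $\sigma_U(q_0)=1$, there are $c,\delta>0$ such that

$$\langle q,w\rangle+c\limsup_k\|w_k-w\|^2\le\sigma_U(q)\tag{4.1}$$

whenever $\|q-q_0\|\le2\delta$, $w_k\in U$ and $w_k\rightharpoonup w$.

**Example 4.1** Condition (Q) is trivial for compact $U$. It also holds in the following cases.

(i) $U$ is any closed ball in a space $E$ whose modulus of convexity is at least $c_0\varepsilon^2$, and $G$ is arbitrary. This includes Hilbert spaces and $L^p$ for $1<p\le2$. By translation and scaling it suffices to consider the unit ball. There $\|(w_k+w)/2\|\le1-c_0\|w_k-w\|^2$, and applying $q$ gives (4.1) with constant $c_0\|q\|$.

(ii) The system is $\dot x=f(x)+G_0(x)u$, with $u$ in a ball $U_0$ as in (i), and $f(x)$ lies in the closure of the range of $G_0(x)$. Take $U=\{1\}\times U_0$. Then $\sigma_U(G(x)^*\zeta)=1$ forces $G_0(x)^*\zeta\neq0$, and (i) applies.

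(iii) $U$ is the intersection of the unit ball of a Hilbert space with a closed convex cone, and $G$ is arbitrary. Here $\langle q,w\rangle\le\|w\|\sigma_U(q)$ and $\limsup_k\|w_k-w\|^2\le2(1-\|w\|)$.

We first establish a variational inequality along minimizing sequences. Let $U$ be weakly compact, let $\varphi$ support $\bar x$, fix $\zeta_0\in\partial\varphi(\bar x)$, and put $r=\overline T(\bar x)$. Take a minimizing sequence $x_k$ at $\bar x$, and extend its controls $u_k$ to $[0,r+1]$. By (F2), we pass to a subsequence with $u_k\rightharpoonup u$ in $L^1$. Let $x(t)\in\Omega$ and $R(t)\in\mathcal A$ solve

$$\dot x=G(x)u,\qquad\dot R=-RA(x,u),\qquad x(0)=\bar x,\quad R(0)=I.\tag{4.2}$$

Define $R_k$ in the same way from $(x_k,u_k)$, and put

$$P(t)=R(t)G(x(t))\in\mathcal P,\qquad P_k(t)=R_k(t)G(x_k(t)),\qquad q(t)=P(t)^*\zeta_0.$$

The loss of compactness up to time $t$ is measured by

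$$m(t):=\limsup_k\ \max_{s\le t}\Big\|\int_0^s(u_k-u)\Big\|.$$

This function is nondecreasing and $2M$-Lipschitz, and $m(0)=0$.

**Lemma 4.1** *There are $\eta,K>0$ with the following property. Suppose $0\le t<t+h<r$ and $m(t+h)<\eta$. Let $w_k$ and $w$ be the means of $u_k$ and $u$ over $[t,t+h]$. Then for all $v\in U$ and $a,b\in\{0,1\}$,*

$$\langle q(t),av-bw\rangle\le a-b+Km(t)\limsup_k\|av-bw_k\|+Kh.\tag{4.3}$$

*Proof* System (4.2) has the form treated in Lemma 2.1. Hence, if $\eta$ is small and $k$ is large, the curves $x_k|_{[0,t+h]}$ lie well inside a fixed neighbourhood of $x([0,r+1])$ on which $G$ and $G'$ are bounded and Lipschitz. On $[0,t+h]$ the $R_k$ are uniformly bounded, the $P_k$ are $K_1$-Lipschitz, and

$$\limsup_k\|P_k(t)-P(t)\|\le K_1m(t).\tag{4.4}$$

Here $K_1$ does not depend on $t$ or $h$.

Let $v_k=av-bu_k$ on $[t,t+h]$, and $v_k=0$ on $[0,t)$. For small $\varepsilon>0$, solve backwards in time

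$$\dot y_k=G(y_k)(u_k+\varepsilon v_k),\qquad y_k(t+h)=x_k(t+h).$$

By Gronwall's inequality, $y_k$ exists on $[0,t+h]$ and $\|y_k-x_k\|=O(\varepsilon)$, uniformly in $k$.

On $[t,t+h]$, convexity gives $u_k+\varepsilon v_k\in(1+\varepsilon(a-b))U$. So $y_k$ becomes a trajectory after a linear change of time on this interval. Following it and then $x_k$ gives

$$T(y_k(0))\le t_k+\varepsilon h(a-b).\tag{4.5}$$

Since $G'$ is Lipschitz, we have, uniformly in $k$,

$$\begin{aligned}\frac{d}{ds}\big[R_k(y_k-x_k)\big]&=R_k\big[(G(y_k)-G(x_k))u_k-A(x_k,u_k)(y_k-x_k)\big]+\varepsilon R_kG(y_k)v_k\\&=\varepsilon P_kv_k+O(\varepsilon^2).\end{aligned}$$

Integration over $[0,t+h]$ yields

$$y_k(0)=x_k(0)-\varepsilon h\big[P(t)(av-bw_k)+\rho_k\big]+O(\varepsilon^2).$$

By (4.4) and the Lipschitz bound on $P_k$, the error $\rho_k$ satisfies

$$\limsup_k\|\rho_k\|\le K_1m(t)\limsup_k\|av-bw_k\|+2MK_1h.$$

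Let $L$ be a Lipschitz constant of $\varphi$ near $\bar x$. We combine the local minimality of $\overline T+\varphi$ with (4.5), and use (2.1) for $V=P(t)U$. For small $\varepsilon$ and large $k$ this gives

$$r\le t_k+L\|x_k(0)-\bar x\|+\varepsilon h\big[a-b-\langle q(t),av-bw_k\rangle+L\|\rho_k\|\big]+o(\varepsilon),$$

with $o(\varepsilon)$ uniform in $k$. Let $k\to\infty$, using $w_k\rightharpoonup w$. Then divide by $\varepsilon h$ and let $\varepsilon\to0$ to obtain (4.3). □

**Theorem 4.1** *Assume* (H) *and* (Q).

(i) *Every supported point is well posed. In particular, an optimal trajectory starts from every $\bar x\notin S$ with $\partial^FT(\bar x)\ne\emptyset$.*

(ii) *Let $\varphi$ support $\bar x$ and let $\zeta_0\in\partial\varphi(\bar x)$. For every optimal pair $(x,u)$ starting at $\bar x$, the solution of $\dot\zeta=-A(x,u)^*\zeta$, $\zeta(0)=\zeta_0$, satisfies*

$$\langle\zeta(t),G(x(t))u(t)\rangle=\sigma_U(G(x(t))^*\zeta(t))=1\quad\text{for a.e. }t.\tag{4.6}$$

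(iii) *If $X$ is separable or Asplund, then supported points are dense in $D$, and $W$ is a dense $G_\delta$ subset of $D$. In particular, optimal trajectories exist from a norm dense subset of $\operatorname{dom}T$.*

*Proof* We keep the notation introduced before Lemma 4.1. Suppose first that $t<r$ and $m(t)=0$. Then (4.3) applies for small $h$. The choice $(a,b)=(1,0)$ gives $\sigma_U(q(t))\le1$, and $(a,b)=(0,1)$ gives $\langle q(t),w\rangle\ge1-Kh$. Thus

$$\sigma_U(q(t))=1,\qquad\Big\langle q(t),\frac1h\int_t^{t+h}u\Big\rangle\ge1-Kh.\tag{4.7}$$

(i) Let $t_*=\max\{t\in[0,r]:m(t)=0\}$, and suppose $t_*<r$. By (4.7), condition (Q) applies at $q_0=q(t_*)$. Let $c,\delta$ be the constants it provides. Choose $\tau\in(t_*,r)$ such that

$$m(\tau)<\eta,\qquad Km(\tau)\le\delta,\qquad\|q(t)-q(t_*)\|\le\delta\quad\text{on }[t_*,\tau].$$

Fix $t_*\le t<t+h\le\tau$. Let $w_k,w$ be the corresponding means, and put $d=\limsup_k\|w_k-w\|$. By (4.1),

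$$\inf_{\|q'-q(t)\|\le\delta}\ \max_{v\in U}\ \langle q',v-w\rangle\ge cd^2.$$

Since $U$ is convex and weakly compact, the minimax theorem provides $v\in U$ with

$$\langle q(t),v-w\rangle\ge\delta\|v-w\|+cd^2.$$

On the other hand, (4.3) with $a=b=1$ gives

$$\langle q(t),v-w\rangle\le Km(t)\big(\|v-w\|+d\big)+Kh.$$

As $Km(t)\le\delta$, these two inequalities imply $cd^2\le Km(t)d+Kh$. Hence $d\le Km(t)/c+\sqrt{Kh/c}$, that is,

$$\limsup_k\Big\|\int_t^{t+h}(u_k-u)\Big\|\le h\Big(\frac Kcm(t)+\sqrt{Kh/c}\Big).$$

The same bound holds for each shorter interval starting at $t$, and the integrals are equi-Lipschitz in their upper limit. Therefore

$$m(t+h)\le m(t)+h\Big(\frac Kcm(t)+\sqrt{Kh/c}\Big).$$

It follows that $m'\le(K/c)m$ almost everywhere on $[t_*,\tau]$. Since $m(t_*)=0$, we get $m(\tau)=0$, contrary to the definition of $t_*$.

Thus $m(r)=0$. Since $t_k\to r$, Lemma 2.1 gives $\max_{[0,t_k]}\|x_k-x\|\to0$. In particular $x(r)\in S$, and $\bar x$ is well posed. The last assertion of (i) follows from Lemma 2.3(i).

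(ii) By (i), $T(\bar x)=r$. An optimal pair therefore defines a constant minimizing sequence, for which $m\equiv0$. Since $\zeta(t)=R(t)^*\zeta_0$, formula (4.7) gives (4.6) at the Lebesgue points of $u$.

(iii) Combine (i) with Lemmas 2.2 and 2.3(ii). □

Now let $E$ be a Hilbert space and $U$ its unit ball. Then $G$ defines a strong sub-Riemannian structure in the sense of [2], and the minimal time between two points is their sub-Riemannian distance. The *orbit* of $x_0$ is the set of points at finite distance from it. *Normal geodesics* are the projections of solutions of the Hamiltonian system for $\frac12\|G(x)^*\zeta\|^2$.

**Corollary 4.1** *Let $\Omega$ be an open subset of a separable or Asplund space, $E$ a Hilbert space, and $G:\Omega\to\mathcal L(E,X)$ of class $C^{1,1}_{\rm loc}$. Suppose that every orbit is complete for the sub-Riemannian distance. For each $x_0\in\Omega$, a norm dense set of points in the orbit of $x_0$ are joined to $x_0$ by a unique shortest path, and this path is a normal geodesic.*

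*Proof* A trajectory on a bounded interval $[0,b)$ is Lipschitz for the sub-Riemannian distance, so it has a limit in $\Omega$ for that distance. Since $G$ is locally bounded, this is also a norm limit, and the trajectory extends. So (H) holds, and (Q) holds by Example 4.1(i).

Take $S=\{x_0\}$ and a supported point $\bar x$. Identifying $E^*$ with $E$, (4.6) says that $u=G(x)^*\zeta$. Every shortest path from $\bar x$, parametrized by arclength, is thus the projection of the Hamiltonian trajectory starting at $(\bar x,\zeta_0)$. That trajectory is unique because the vector field is locally Lipschitz. Theorem 4.1 supplies existence and density. □

No bracket condition is used, and the orbit need not be open or closed.

## 5 Sharpness of the quadratic condition

By Clarkson's inequality, the unit balls of $\ell_p$ and $L^p$ with $2<p<\infty$ satisfy (4.1) with the exponent $p$ in place of $2$. We show that this is not enough, even for the fully controllable system

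$$\dot x=c(x)u,\qquad\|u\|\le1,\qquad\tfrac12\le c\le1.\tag{5.1}$$

The reason is that shortest paths can merge in finite time. We make them merge just before a region that has no shortest crossing.

**Theorem 5.1** *Let $2<p<\infty$. In each of the following cases there are a speed $c$, a closed target $S$, and a nonempty open set of points from which (5.1) has no time-optimal trajectory:*

(i) *$X=\mathbb R\oplus_p\ell_2$, with $c\in C^\infty$ and $S$ a point;*

(ii) *$X=\ell_p$, with $c\in C^{1,1}_{\rm loc}$ and $S$ a point;*

(iii) *$X=L^p[0,1]$, with $c\in C^\infty$ and $S$ an affine subspace.*

*Proof* For (i) and (ii), write $X=\mathbb R\oplus_pY$ with $Y=\ell_2$ or $Y=\ell_p$. Define $\Lambda\in\mathcal L(Y)$ by $\Lambda e_n=\frac n{n+1}e_n$. Choose a smooth $\beta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $c=1/g$, where

$$g(s,y)=1+(1-\beta(s))\big(1-e^{-\|y\|^2}\big)+\beta(s)e^{-\|\Lambda y\|^2}\in[1,2].$$

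The squared norm is $C^\infty$ on $\ell_2$ and has a Lipschitz derivative on $\ell_p$. So $c$ has the stated regularity.

The minimal time is the infimum of $\int g(\gamma)\|\dot\gamma\|$ over Lipschitz curves $\gamma=(s,y)$. An optimal trajectory has $\|u\|=1$ almost everywhere. Each of its subarcs minimizes, among curves with the same endpoints, the *excess*

$$e(\gamma):=\int\big(g(\gamma)\|\dot\gamma\|-\dot s\big)\ge\int(g(\gamma)-1)|\dot s|\ge0.$$

Suppose that an arc crosses a strip $a\le s\le b$ with $b\le0$, and that $\|y\|\ge\varepsilon$ whenever it is in the strip, where $\varepsilon\le1$. Then

$$e\ge(b-a)\varepsilon^2/2.\tag{5.2}$$

Let $N$ be large and $S=\{(N,0)\}$. Suppose that $\gamma$ is an optimal trajectory from a point of $\mathbb B((-N,0);1)$. Compare it with the polygon that continues from this point through $(-N,0)$, $(0,0)$, $(0,\sqrt Ne_1)$, $(N,\sqrt Ne_1)$ and $(N,0)$. This gives

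$$e(\gamma)\le4+4\sqrt N+Ne^{-N/4}\le5\sqrt N.\tag{5.3}$$

We claim that $\gamma$ meets the half-axis $\{(s,0):s\le0\}$. Consider a subarc from $(a,y)$ to $(b,y')$ with $b\le0$ and $\|y\|,\|y'\|\le\varepsilon\le1$. Put $\lambda=\varepsilon^{1-2/p}$, and suppose $b-a>100\lambda$. Compare the subarc with the polygon through $(a+\lambda,0)$ and $(b-\lambda,0)$. Each slanted segment has length at most $\lambda(1+\varepsilon^2)^{1/p}$, and $g\le1+\varepsilon^2$ on it. The middle segment has no excess. So the subarc has excess at most $6\lambda\varepsilon^2$.

Split the subarc at a point where $s=(a+b)/2$, and apply (5.2) with $\varepsilon/2$ to the two parts. Since $50/8>6$, the first part contains a point with $s\in[a,a+50\lambda]$ and $\|y\|<\varepsilon/2$. Likewise, the second contains a point with $s\in[b-50\lambda,b]$ and $\|y\|<\varepsilon/2$. These points bound a smaller subarc, for which $\varepsilon$ is halved and $b-a$ has decreased by at most $100\lambda$.

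Starting from $\varepsilon=1$, this step can be repeated indefinitely provided that initially

$$b-a>N_0:=100\sum_{j\ge0}2^{-j(1-2/p)}.$$

The sum is finite because $p>2$. The initial point of $\gamma$ has $s<1-N$ and $\|y\|<1$. By (5.2) and (5.3), a later point has $s\in[-11\sqrt N,0]$ and $\|y\|<1$. So the iteration applies when $N-1-11\sqrt N>N_0$. The initial points of the nested subarcs converge to a point of $\gamma$ on the half-axis, which proves the claim.

Let $(s,y)$ be the part of $\gamma$ from that point to $(N,0)$, and let $V$ be the isometric shift $Ve_n=e_{n+1}$. The curve $(s,Vy)$ has the same endpoints and the same speed. Moreover $g(s,Vy)\le g(s,y)$, with strict inequality when $s>1$ and $y\ne0$. Optimality forces $y=0$ whenever $s>1$. There $g=2$, so $e(\gamma)\ge N-1$. This contradicts (5.3) and proves (i) and (ii).

For (iii), let $Z=\mathbb R\oplus_p\ell_2$ and $1/p+1/p'=1$. The dual $Z^*=\mathbb R\oplus_{p'}\ell_2$ embeds isometrically in $L^{p'}[0,1]$, by using constants on one half of the interval and independent Gaussian variables on the other. The adjoint $Q:L^p[0,1]\to Z$ maps the closed unit ball onto the closed unit ball.

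Use the speed $c\circ Q$ and the target $Q^{-1}(S)$, with $c,S$ from (i). Trajectories project to trajectories under $Q$. They also lift from any initial point, because the preimage of least norm depends continuously on its image, by uniform convexity. The minimal time is therefore $T\circ Q$, and optimal trajectories project to optimal trajectories. The preimage of the open set from (i) has the required property. □

**Corollary 5.1** *Let $X=\ell_p$ or $X=L^p[0,1]$, where $1\le p\le\infty$. The system (5.1) has time-optimal trajectories from a dense subset of $X$, for every nonempty closed target and every $C^{1,1}_{\rm loc}$ speed $c:X\to[1/2,1]$, if and only if $1<p\le2$.*

*Proof* For $1<p\le2$, apply Theorem 4.1 and Example 4.1(i). For $2<p<\infty$, apply Theorem 5.1. For $p=1$ and $p=\infty$, the unit ball is not weakly compact, so Theorem 3.1 gives a counterexample with $c\equiv1$. □
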